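# On the Cost of Undoing the Lazy-to-Rich Transition in Two-layer Linear Networks with Label Noise SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Label noise carries a wide two-layer linear network from the lazy regime to the rich regime by shrinking its first layer $W$. We ask whether any sequence of labels can carry it back. It can, but only over an exponentially high barrier, which we compute. Suppose the input dimension is $d\ge2$ and the norm of the predictor stays below $R$. To lift all eigenvalues of $W^\top W$ from small values to $S$, stochastic gradient descent (SGD) must first lift the largest one to
$$H=S\left[\frac SR\exp\frac{S^2-R^2}{2R^2}\right]^{1/(d-1)},$$
up to an additive $O(R)$. Under a mild step-size condition, this holds for all inputs, labels, batch sizes and learning-rate schedules. The bound is attained by arbitrarily small label perturbations, and by ordinary label noise SGD with positive probability. At width $m$, returning to the lazy regime therefore needs weights of size $\exp(\Theta(m^2))$ and $\exp(\Omega(m^2))$ steps. We extend the barrier to Sharpness-Aware Minimization (SAM) and to networks with several outputs.

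## 1 Introduction

Noise in training affects which of many equivalent solutions a network selects. Zhang et al. [1] describe a simple instance: a two-layer linear network of width $m$, started in the lazy regime and trained with label noise. Its first-layer weights progressively diminish, and the network enters the rich regime.

Their argument rests on an identity for the squared norm of a neuron. Under independent noise the increments in that identity are usually negative, but they can have either sign. It is therefore unclear whether the direction of the transition comes from the noise distribution or from the update rule:

> *Once the first layer has diminished, can some sequence of labels bring the network back to the lazy regime, and at what cost?*

**Our Contributions.** We answer this question with matching bounds for the discrete algorithm.

• *Theoretical analysis.*

- **The barrier.** Every return at bounded loss passes through exponentially large weights. The bound holds on each trajectory and involves no small-learning-rate limit.
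- **The crossing.** Small label perturbations achieve a return at almost zero loss. They sacrifice one direction of the first layer to inflate the others, then spend the surplus to regrow it. The peak matches the barrier up to an additive error.

• *Extension.* The barrier also holds for one-sample SAM and for any number of outputs.

*In summary*, the transition can be undone, but no choice of labels undoes it in polynomial time while the loss stays bounded.

## 2 Related Work

**Lazy and Rich Regimes.** Lazy training keeps a network close to its linearization [2, 3]. The size and balance of the initialization decide whether gradient flow is lazy or rich [4, 5].

**Label Noise SGD Theories.** Independent label noise drives SGD toward flat minima [6–8]. For two-layer linear networks, Zhang et al. [1] study the escape from the lazy regime, and Stéphanovitch and Stromme [9] prove low-rank recovery from large initialization. Anisotropic noise can favor unbalanced layers [10], and degenerate noise can make one layer grow without bound [11]. Our construction uses a controlled form of this effect.

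**Conserved and Monotone Quantities.** Gradient flow conserves the imbalance between layers [12, 13], and [14] examines which conservation laws survive finite steps. Ziyin et al. [15] quantify irreversibility at small step size.

Two results are closest to ours. Varre et al. [16] show that a determinant of the stacked weights decreases in a diffusion model of label noise. This prevents both layers from returning together, but not the first layer from returning, since the second can absorb the decrease. Kreisler et al. [17] prove that gradient descent monotonically reduces the imbalance in scalar networks. In our model with $d=1$, a return is likewise impossible.

*In comparison*, we treat $d\ge2$, where the imbalance can grow, and we optimize over all label sequences. We know of no earlier upper or lower bound on the cost of reversing the transition. Steering by commutators is standard in geometric control [18]. The new ingredients are the potential in Section 4.2 and the path that saturates it.

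## 3 Preliminaries

**Basic Notation.** The network is $x\mapsto a^\top Wx$, with $W\in\mathbb R^{m\times d}$ and $a\in\mathbb R^m$. Its predictor is $\theta=W^\top a$. A *state* is a matrix $Z=[a,W]$ of rank $d+1$. We write $s_1\ge\dots\ge s_d$ for the eigenvalues of $W^\top W$. The *imbalance*
$$D=WW^\top-aa^\top=ZJZ^\top,\qquad J=\operatorname{diag}(-1,I_d),$$
has $d$ positive eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and one negative eigenvalue $-\lambda_0$.

**Label Noise SGD.** A step on the squared loss with input $x_t$ and label $y_t+\epsilon_t$ is
$$W\leftarrow W+ag_t^\top,\qquad a\leftarrow a+Wg_t, \tag{1}$$
where $g_t=\eta\,(y_t+\epsilon_t-\theta(t)^\top x_t)\,x_t$ and both layers are updated simultaneously. Ordinary label noise SGD draws the $\epsilon_t$ independently and uniformly from $\{-\sigma,\sigma\}$. Changing the loss, batch size or learning rate changes only $g_t$.

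## 4 Theoretical Analysis: From the Rich Regime Back to the Lazy Regime

**Roadmap.** Section 4.1 gives the setup. Section 4.2 states the barrier and Section 4.3 the crossing. Section 4.4 applies both to wide networks. Complete proofs are in the appendix.

### 4.1 Setup and Overview

**Condition 1.**

- **(A1) Dimension.** $d\ge2$ and $Z(0)$ is a state.
- **(A2) Step size.** $\|g_t\|<1$ for all $t$.
- **(A3) Data.** Inputs are i.i.d., and the support of their law is the ball $\|x\|\le C$. Clean labels are $y=\theta^{\star\top}x$, with $\theta^\star\ne0$.

A *run* is any sequence of steps (1) satisfying A1–A2. Its *budget* over $T$ steps is
$$Q=\sum_{t<T}\|g_t\|^2\le T.$$

**Remarks on Condition 1.** A1 holds almost surely for Gaussian initialization with $m>d\ge2$. If inputs, labels and predictor are bounded, A2 holds for all $\eta$ below a constant independent of $m$. A3 covers truncated Gaussian inputs and is used only for the crossing. The budget is the natural clock of label noise SGD, which near interpolation spends about $\eta^2\sigma^2\mathbb E\|x\|^2$ per step.

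**Overview.** Table 1 summarizes the results.

| | Peak of $s_1$ | Budget, to leading order | Result |
|---|---|---|---|
| Every return | at least $H-10R$ | at least $(d-1)H^2/(2R^2)$ | Theorem 4.1 |
| Our return | at most $H+3R$ | at most $(d-1)H^2/(2R^2)$ | Theorem 4.3 |

*Table 1: The cost of reaching $s_d\ge S$ from a fixed state, for large $S$.*

### 4.2 The Barrier: A Potential That Labels Can Rarely Raise

Fix $R>0$. For real $\lambda$, set
$$u(\lambda)=\frac{\lambda+\sqrt{\lambda^2+4R^2}}2,\qquad
\Phi(\lambda)=\frac{u(\lambda)^2-R^2}{2R^2}+\log\frac{u(\lambda)}R .$$
For $S\ge\sqrt2R$, put $S_-=S-R^2/S$, so that $u(S_-)=S$. Define
$$F=\Phi(\lambda_d)+\sum_{i=1}^{d-1}\log\lambda_i,\qquad H=S\,e^{\Phi(S_-)/(d-1)} .$$
This is the $H$ of the abstract.

**Theorem 4.1 (The barrier).** Let $S\ge\sqrt2R$. Consider a run with $\|\theta(t)\|\le R$ for all $t\le T$, with $F(0)<(d-1)\log H$ and $s_d(T)\ge S$. Then
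$$\max_{t\le T}\ \sum_{i=1}^{d-1}s_i(t)^2\ \ge\ (d-1)H^2-84R^2 .$$
In particular, $\max_t s_1(t)\ge H-10R$. Moreover,
$$T\ \ge\ Q\ \ge\ \frac{(d-1)H^2-\sum_i s_i(0)^2}{2R^2}-42 .$$

**Insights from Theorem 4.1.** The hypothesis on $F(0)$ says that the run does not start beyond the barrier. It holds whenever $s_1(0)<S_-$. Nothing is assumed about how inputs or labels are chosen.

**Proof Sketch of Theorem 4.1.** With $x=g/\|g\|$, one step moves the imbalance along the segment
$$D_\tau=D+\tau\,(aa^\top-Wxx^\top W^\top),\qquad 0\le\tau\le\|g\|^2. \tag{2}$$
The diagonal of (2) gives the per-neuron identity of [1]. We follow its spectrum instead.

**Lemma 4.2 (Monotonicity).** Suppose $\|\theta\|\le R$. Along (2), $F$ is continuous and piecewise smooth, and $dF/d\tau\le0$ except where
$$\lambda_d<R/\sqrt2\quad\text{and}\quad\lambda_d\lambda_{d-1}^2<2R^3 .$$

A returning run must raise $F$ to $(d-1)\log H$. It can do so only while $\lambda_d$ is small, so the other eigenvalues must then supply almost all of $F$.

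### 4.3 The Crossing: Sacrifice, Inflate and Regrow

**Theorem 4.3 (The barrier is attained).** Suppose A1 and A3 hold. Let $R=\|\theta^\star\|$, $S\ge\sqrt2R$, $\eta,\sigma>0$ and $0<\delta<\min\{R,\sigma/C\}$. Suppose $\|\theta(0)-\theta^\star\|<\delta$.

There is a rule choosing $\epsilon_t\in[-\sigma,\sigma]$ from the past and the current input that almost surely produces a finite run with $s_d(T)\ge S$ and
$$\max_{t\le T}\|\theta(t)-\theta^\star\|<\delta,\qquad \max_{t\le T}s_1(t)\le\max\{s_1(0),H\}+3R,$$
$$Q\le(1+o(1))\frac{(d-1)H^2}{2R^2}+\log_+\frac{\lambda_0(0)}R .$$
Here $o(1)\to0$ as $S/R\to\infty$. Ordinary label noise SGD produces such a run with positive probability.

**Insights from Theorem 4.3.** These runs have $\|\theta\|\le R+\delta$, and $H$ is continuous in $R$. Start from a fixed state with $\theta=\theta^\star$, take $S$ large, and let $\delta\to0$. The two theorems then place the least possible peak in an interval of length $13R$, although the peak itself is exponentially large.

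**Proof Sketch of Theorem 4.3.** The labels can choose which eigendirection of $D$ carries the predictor, at arbitrarily small budget. Noise along a second direction then shrinks that second eigenvalue by $e^{-\tau}$ and raises $\Phi$ of the first by at least $\tau$. We use the smallest eigenvalue to raise the others to about $H$. We then use those to regrow it.

### 4.4 The Round Trip of a Wide Network

As in [1], initialize independently with $W_{ij}(0)\sim\mathcal N(0,1/d)$ and $a_i(0)\sim\mathcal N(0,1/m)$. In the lazy regime of [1], every neuron is within $1/\sqrt m$ of its initial value. That regime is contained in
$$\mathcal L=\{W:\|W-W(0)\|_F\le2\}.$$

**Theorem 4.4 (Returning to the lazy regime).** Fix $d\ge2$ and $\alpha\in(0,1)$, let $m\to\infty$, and put
$$E=\frac{m^2}{2d^2(d-1)R^2}.$$
With probability $1-o(1)$ over the initialization, the following holds for every run up to a time $t_1$ at which $\|W(t_1)\|_F^2\le(1-\alpha)m$.

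1. Let $R=o(m)$. Every continuation that reaches $\mathcal L$ while keeping $\|\theta\|\le R$ has peak $s_1\ge e^{(1-o(1))E}$. Its budget and its number of steps are at least $e^{(2-o(1))E}$.
2. Suppose A3 holds, $R=\|\theta^\star\|=O(1)$, and $\|\theta(t_1)-\theta^\star\|<\delta<\min\{R,\sigma/C\}$. Some continuation reaches $\mathcal L$ with $\|\theta-\theta^\star\|<\delta$ throughout, peak $s_1\le e^{(1+o(1))E}$ and budget at most $e^{(2+o(1))E}$. It can be realized in both senses of Theorem 4.3.

**Insights from Theorem 4.4.** The barrier is in place once the mean squared neuron norm has dropped by any fixed fraction. For $R=o(m)$, a run that respects the stability bound $s_1\le2/\eta$ cannot return unless $\eta\le 2e^{-(1-o(1))E}$. A return in polynomially many steps must pass through a predictor with $\|\theta\|^2=\Omega(m^2/\log m)$.

The forward direction is much cheaper. At interpolation, Lemma C.3(a) lowers every $\lambda_i$ from $m/d$ to $1$ at total cost $d\log(m/d)$.

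## 5 Extension: SAM and Several Outputs

**Sharpness-Aware Minimization.** One-sample SAM [19] evaluates the gradient of a sample's loss after a normalized ascent step of length $\rho$ on that sample. The experiments in [1] show the same forward transition under SAM. The obstruction to returning also carries over.

**Theorem 5.1.** Let $d\ge2$ and $S\ge\sqrt2R$. Suppose the SAM iterates are states with $\|\theta(t)\|\le R$ and $\eta|\tilde r_t|\|x_t\|<1/3$, where $\tilde r_t$ is the residual after the ascent step. If $F(0)<(d-1)\log H$ and $s_d(T)\ge S$, then
$$\max_{t\le T}s_1(t)\ge\min\{H-10R,\ He^{-\Phi(\rho^2)/(d-1)}\}.$$

**Several outputs.** Replace $a$ by $A\in\mathbb R^{m\times q}$, with $[A,W]$ of full column rank. Put $\Theta=W^\top A$ and $D=WW^\top-AA^\top$. A gradient step on any loss of $\Theta$ has the form $W\leftarrow W+AG^\top$, $A\leftarrow A+WG$. This includes the matrix-sensing model of [9].

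**Theorem 5.2.** Theorem 4.1 holds for these steps if $\|G_t\|_{\rm op}<1$ and $\|\Theta(t)\|_F\le R$, with $Q=\sum_t\|G_t\|_F^2$ and with $T\ge Q$ replaced by $T\ge Q/d$.

## 6 Conclusion and Outlook

We have determined the peak weight size and the budget needed to undo the lazy-to-rich transition in a two-layer linear network. Both are exponential in $m^2$, so the one-way behavior seen under random noise is largely imposed by the update rule.

Our crossing uses fresh inputs and returns to the initial first layer in Frobenius distance. We do not bound its number of steps from above, or estimate its probability under independent noise. It is open whether a comparable barrier exists with momentum, greater depth or nonlinear activations.

## Appendix A. Preliminaries

### A.1 Additional notation

Let
$$M(g)=\begin{pmatrix}0&g^\top\\ g&0\end{pmatrix},\qquad P_x=M(x)^2=\operatorname{diag}(1,xx^\top)\quad(\|x\|=1).$$
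Step (1) is $Z\leftarrow Z(I+M(g))$. Since $\det(I+M(g))=1-\|g\|^2>0$, a run consists of states with a common column space. We write $\psi_0,\dots,\psi_d$ for orthonormal eigenvectors of $D$ with eigenvalues $-\lambda_0,\lambda_1,\dots,\lambda_d$. They span that space. Sums and products over $i$ start at $i=1$.

The function $u$ is increasing, with $u(0)=R$, $\lambda=u-R^2/u$ and $\Phi'=u/R^2$. For $\lambda>0$, the number $\phi=\lambda\Phi'(\lambda)=u^2/R^2-1$ satisfies
$$\lambda^2\phi^{-1}(1+\phi^{-1})=R^2,\qquad \phi\ge\lambda/R,\qquad \phi\ge1\iff\lambda\ge R/\sqrt2. \tag{3}$$
Also,
$$\Phi(\lambda)\le\min\{\sqrt2\lambda/R,\ \log\sqrt{2e}\}\quad\text{for }0\le\lambda\le R/\sqrt2. \tag{4}$$
Finally, $\Phi(-\lambda)\ge-\lambda/R$ for $\lambda\ge0$, and $\Phi(\lambda)\sim\lambda^2/(2R^2)$ as $\lambda/R\to\infty$.

### A.2 Preliminary lemmas

**Lemma A.1.** Let $Z$ be a state with $\|\theta\|\le R$.

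(a) For $1\le i\le d$, we have $s_i-R^2/s_i\le\lambda_i\le s_i$, and hence $s_i\le\lambda_i+R$. Also $\|a\|^2\le\lambda_0+R$.

(b) If $s_d\ge S\ge\sqrt2R$, then $F\ge(d-1)\log H$.

(c) With $z_i=\psi_i^\top a/\sqrt{\lambda_i}$ for $1\le i\le d$,
$$\sum_i\lambda_i^2z_i^2+\Big(\sum_i\lambda_iz_i^2\Big)^2\le\|\theta\|^2 .$$

**Proof.** (a) The bound $\lambda_i\le s_i$ follows from $D\preceq WW^\top$. For a thin singular value decomposition $W=U\Sigma V^\top$,
$$U^\top DU=\Sigma^2-bb^\top,\qquad b=\Sigma^{-1}V^\top\theta .$$
The leading $i\times i$ block has least eigenvalue at least $s_i-R^2/s_i$, so interlacing gives the lower bound. Thus $s_i\le u(\lambda_i)\le\lambda_i+R$. The last claim follows from
$$\|\theta\|^2=a^\top Da+\|a\|^4\ge\|a\|^2(\|a\|^2-\lambda_0).$$

(b) The matrix $U^\top DU$ is at least $S_-I$. By interlacing, $\lambda_d\ge S_-\ge R/\sqrt2$ and
$$\prod_i\lambda_i\ge\det(U^\top DU)=\big(1-\|\Sigma^{-2}V^\top\theta\|^2\big)\prod_is_i\ge S^{d-1}S_- .$$
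By (3), $\Phi(\lambda)-\log\lambda$ increases for $\lambda\ge R/\sqrt2$. Therefore
$$F=\Phi(\lambda_d)-\log\lambda_d+\log\prod_i\lambda_i\ge\Phi(S_-)+(d-1)\log S=(d-1)\log H.$$

(c) Write $a=a_++a_-$, where $a_+$ is the projection on the positive eigenspace of $D$. Then
$$(W^\top a_+)^\top(W^\top a_-)=a_+^\top(D+aa^\top)a_-=\|a_+\|^2\|a_-\|^2\ge0 .$$
Hence $\|\theta\|^2\ge\|W^\top a_+\|^2=a_+^\top Da_++\|a_+\|^4$, which is the claim. $\square$

**Lemma A.2.** At any time $t$ of a run, choose the sign of $\psi_0$ so that $\psi_0^\top a(t)>0$. Then
$$\psi_0^\top a(0)>\|W(0)^\top\psi_0\|\qquad\text{and}\qquad\lambda_0(t)\le\|a(0)\|^2 .$$

**Proof.** Hold this $\psi_0$ fixed, and follow $\omega=\psi_0^\top a$ and $w=W^\top\psi_0$ along the run. A step maps $(\omega,w)$ to $(\omega+w^\top g,\ w+\omega g)$. Write $w=\|w\|v$ with $\|v\|=1$. If $\omega\le\|w\|$, then
$$\|w+\omega g\|-(\omega+w^\top g)\ge(\|w\|-\omega)(1-v^\top g)\ge0 .$$
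So the inequality $\omega\le\|w\|$ persists once it holds. It fails at time $t$, so it fails at all earlier times.

Each earlier step thus changes $\psi_0^\top D\psi_0$ by $\|g\|^2\omega^2-(w^\top g)^2\ge0$. It follows that $-\lambda_0(t)\ge\psi_0^\top D(0)\psi_0\ge-\|a(0)\|^2$. $\square$

## Appendix B. The Barrier

### B.1 Step 1: Interpolating one step

For $0\le\tau<1$, put $c=\sqrt{1-\tau}$ and
$$a_\tau=ca,\qquad W_\tau=W\big(I-(1-c)xx^\top\big).$$
This is a state whose imbalance is the matrix $D_\tau$ in (2). It satisfies
$$\|\theta_\tau\|^2\le(1-\tau)R^2,\qquad s_i(W_\tau)\le s_i(W). \tag{5}$$

We use Rellich's theorem [20]: a symmetric matrix depending analytically on one real parameter has analytic eigenvalues and orthonormal eigenvectors. Two distinct branches cross finitely often on a compact interval. So the ordered eigenvalues of $D_\tau$ are continuous and piecewise analytic.

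Define $z$ as in Lemma A.1(c) for the state $[a_\tau,W_\tau]$. Let $B$ be the $d\times d$ matrix with rows $\psi_i^\top W_\tau/\sqrt{\lambda_i}$, and let $\xi=Bx$. From $W_\tau W_\tau^\top=D_\tau+a_\tau a_\tau^\top$ and $\lambda_i'=\psi_i^\top D_\tau'\psi_i$, we obtain
$$BB^\top=I+zz^\top,\qquad(1-\tau)\frac{\lambda_i'}{\lambda_i}=z_i^2-\xi_i^2. \tag{6}$$

### B.2 Step 2: Proof of Lemma 4.2

Let $\phi=\lambda_d\Phi'(\lambda_d)$, $\Gamma=\operatorname{diag}(1,\dots,1,\phi)$ and $b=\Gamma^{1/2}z$. Put $\beta=\phi z_d^2$ and $p=\sum_{i<d}z_i^2$. By (6),
$$(1-\tau)F'=\beta+p-x^\top B^\top\Gamma Bx .$$
Since $B$ is square, $B^\top\Gamma B$ has the same eigenvalues as $\Gamma^{1/2}BB^\top\Gamma^{1/2}=\Gamma+bb^\top$. It therefore suffices to show
$$\Gamma+bb^\top-(\beta+p)I\succeq0. \tag{7}$$

*Case 1: $\lambda_d\ge R/\sqrt2$.* Here $\phi\ge1$. Lemma A.1(c) gives $\lambda_d^2\|z\|^2(1+\|z\|^2)\le R^2$, so $\|z\|^2\le1/\phi$ by (3). Then $\beta+p\le\phi\|z\|^2\le1$ and $\Gamma\succeq I$, which proves (7).

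*Case 2: $\lambda_d<R/\sqrt2$ and $\lambda_d\lambda_{d-1}^2\ge2R^3$.* Here $\phi<1$. Lemma A.1(c) gives
$$\lambda_d^2z_d^2(1+z_d^2)+\lambda_{d-1}^2p\le R^2 .$$
By (3), $\beta\le1$, and the first term equals $R^2\beta(\phi+\beta)/(\phi+1)\ge R^2\beta^2$. Hence
$$p\le\frac{2(1-\beta)R^2}{\lambda_{d-1}^2}\le(1-\beta)\frac{\lambda_d}R\le(1-\beta)\phi. \tag{8}$$
An orthogonal change of coordinates preserving $\Gamma$ turns $b$ into $(0,\dots,0,\sqrt p,\sqrt\beta)$. The matrix in (7) becomes
$$(1-\beta-p)I_{d-2}\ \oplus\ \begin{pmatrix}1-\beta&\sqrt{\beta p}\\ \sqrt{\beta p}&\phi-p\end{pmatrix}.$$
By (8), its diagonal entries are nonnegative, and the last block has determinant $(1-\beta)\phi-p\ge0$. This proves (7). $\square$

### B.3 Step 3: Proof of Theorem 4.1

Concatenate the segments (2). The potential starts below $(d-1)\log H$ and, by Lemma A.1(b), ends at or above it. Consider the first point where it equals this value. There are points arbitrarily close to it with $F'>0$. By Lemma 4.2 and continuity, at this point
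$$\lambda_d\le R/\sqrt2,\qquad\lambda_d\lambda_{d-1}^2\le2R^3,\qquad\prod_{i<d}\lambda_i=H^{d-1}e^{-\Phi(\lambda_d)} .$$
We claim that
$$\sum_{i<d}\lambda_i^2\ge(d-1)H^2-84R^2. \tag{9}$$

We may assume the sum is below $(d-1)H^2$. The AM–GM inequality then gives $\prod_{i\le d-2}\lambda_i\le\sqrt e\,H^{d-2}$, where the product is empty if $d=2$. By (4), $\lambda_{d-1}\ge H/(\sqrt2\,e)$. Thus $\lambda_d\le4e^2R^3/H^2$, and (4) gives $\Phi(\lambda_d)\le42R^2/H^2$. A second use of AM–GM yields
$$\sum_{i<d}\lambda_i^2\ge(d-1)H^2e^{-2\Phi(\lambda_d)/(d-1)}\ge(d-1)H^2-84R^2 .$$

If this point lies on the segment starting at time $t$, then $s_i(t)\ge\lambda_i$ by (5) and Lemma A.1(a). This proves the bound on the peak.

For the budget, (5), (6) and Lemma A.1(c) give
$$\frac d{d\tau}\sum_i\lambda_i^2\le\frac2{1-\tau}\sum_i\lambda_i^2z_i^2\le2R^2 .$$
The segments have total parameter length $Q$. The left side of (9) is therefore at most $\sum_is_i(0)^2+2R^2Q$. $\square$

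## Appendix C. The Crossing

Choose coordinates with $\theta^\star=Re_1$. Call a state *interpolating* if $\theta=\theta^\star$. Let
$$\mathcal G=\{L:\ LJL^\top=J,\ L_{00}>0,\ \det L>0\}$$
be the connected Lorentz group. Its Lie algebra $\mathfrak g$ is spanned by the matrices $M(v)$ and $[M(v),M(w)]=\operatorname{diag}(0,vw^\top-wv^\top)$. Two states with the same imbalance have the same column space, so they differ by a right factor $L$ with $LJL^\top=J$.

### C.1 Step 1: From continuous paths to labels

A *plan* is a finite run with $\|\theta-\theta^\star\|<\delta$ and $0<\|g_k\|<\eta C(\sigma-C\delta)$ throughout.

An *ideal path* is a continuous, piecewise smooth path of states on a compact interval, with $\|\theta-\theta^\star\|<\delta$ and
$$\dot Z=Z\big(\Omega(\tau)-\tfrac\kappa2P_x\big),\qquad\Omega(\tau)\in\mathfrak g .$$
Here $\kappa\in\{0,1\}$ and the unit vector $x$ are constant on each piece. The *cost* of the path is $\int\kappa\,d\tau$.

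**Lemma C.1.**

(a) Every ideal path can be approximated uniformly, including its endpoint, by plans from the same state whose budgets tend to its cost.

(b) Under A3, the states and budget of any plan can be reproduced to any accuracy. This happens almost surely under a suitable rule with $|\epsilon_t|\le\sigma$, and with positive probability under ordinary label noise.

**Proof.** (a) We use the Lie product and commutator formulas
$$\big(e^{X/N}e^{Y/N}\big)^N\to e^{X+Y},\qquad
\big(e^{X/N}e^{Y/N}e^{-X/N}e^{-Y/N}\big)^{N^2}\to e^{[X,Y]} .$$
In both, the partial products approach the corresponding one-parameter path uniformly.

Freeze $\Omega$ on short intervals and apply these formulas. The path is then approximated by finitely many arcs $e^{hM(v)}$ and $e^{-hP_x/2}$, where the durations $h$ of the second kind sum to the cost.

Replace an arc of the first kind by $N$ steps $g=hv/N$, whose budget tends to zero. Replace an arc of the second kind by $N$ pairs of steps $g=\pm\sqrt{h/(2N)}\,x$. Each pair multiplies $Z$ by $I-hP_x/(2N)$, and the total budget is $h$. For large $N$ the result is a plan with the required accuracy.

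(b) By continuity, it suffices to approximate each planned vector $g_k$ in turn. The rule waits for an input $x_t$ close to $Cg_k/\|g_k\|$, which arrives almost surely. While waiting, it sets $\epsilon_t=(\theta-\theta^\star)^\top x_t$, so the state does not move. When the input arrives, it adds $\|g_k\|/(\eta C)$ to this value. The resulting step is close to $g_k$, and $|\epsilon_t|\le\sigma$ throughout.

Under ordinary noise, $\epsilon_t=\sigma$ gives $g=\eta(\sigma-(\theta-\theta^\star)^\top x)x$. Along each radius of the input ball, this vector points outward and its length passes continuously from $0$ to at least $\eta C(\sigma-C\delta)$. So every neighborhood of $g_k$ has positive conditional probability. $\square$

### C.2 Step 2: Moves of zero cost

**Lemma C.2.** Every state $Z$ can be moved within $Z\mathcal G$ to an interpolating state $\pi(Z)$, with $\theta$ travelling along a straight segment. Any two interpolating states in the same $\mathcal G$-orbit are joined by an interpolating ideal path of zero cost.

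**Proof.** Let $K=\|a\|^2I+W^\top W$, and let $\theta_0$ be the initial predictor. On $[0,1]$, solve
$$\dot Z=ZM(v),\qquad v=K^{-1}(\theta^\star-\theta_0). \tag{10}$$
The imbalance is constant, and $K\succeq\lambda_dI$ by Lemma A.1(a). So $v$ is bounded and the solution exists. It satisfies $\dot\theta=Kv=\theta^\star-\theta_0$. Let $\pi(Z)$ be its endpoint.

The map $\pi$ is smooth, preserves orbits and fixes interpolating states. Given two such states in one orbit, join them by a smooth path in the orbit and apply $\pi$ to that path. $\square$

Now take an interpolating state and any orthonormal eigenbasis $\psi_1,\dots,\psi_d$ of the positive eigenspace, listed *in any order*. Call the corresponding eigenvalues $\mu_1,\dots,\mu_d$. After choosing the signs of $\psi_0$ and $\psi_1$, the matrix
$$Y=[\sqrt{\lambda_0}\,\psi_0,\sqrt{\mu_1}\,\psi_1,\dots,\sqrt{\mu_d}\,\psi_d]$$
lies in the same orbit. The state $Ye^{hM(e_1)}$ has predictor $(\lambda_0+\mu_1)\sinh h\cosh h\;e_1$, so it interpolates for exactly one $h$. We call it an *aligned* state, and Lemma C.2 reaches it at zero cost.

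Write $w_k=We_k$ for the columns of $W$. In an aligned state, $a$ and $w_1$ lie in $\operatorname{span}(\psi_0,\psi_1)$, and $w_k=\sqrt{\mu_k}\psi_k$ for $k\ge2$.

### C.3 Step 3: Draining and pumping

**Lemma C.3.** From an aligned state, there are interpolating ideal paths with the following effects.

(a) *Drain.* At cost $\tau$, both $\mu_1$ and $\lambda_0$ are multiplied by $e^{-\tau}$. The other eigenvalues and all eigenvectors of $D$ are unchanged.

(b) *Pump from $k\ge2$.* At cost $\tau$, $\mu_k$ is multiplied by $e^{-\tau}$, and $\Phi(\nu)$ increases by at least $\tau$, where $\nu=\mu_1-\lambda_0$. The value $\lambda_0$ does not increase, and $\mu_j$ is unchanged for $j\ne1,k$. The columns of $W$ stay orthogonal, with $\|w_1\|^2\ge u(\nu)$ and $\|w_j\|^2=\mu_j$ for $j\ge2$. The source $k$ may be switched at any moment.

**Proof.** (a) Take $Z(\tau)=Ye^{-\tau P_{e_1}/2}e^{h(\tau)M(e_1)}$, with $h(\tau)$ chosen to keep $\theta=\theta^\star$. This is an ideal path because $P_{e_1}$ and $M(e_1)$ commute.

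(b) Use the generator $\gamma M(e_1)-\frac12P_{e_k}$, that is,
$$\dot a=\gamma w_1-\frac a2,\qquad\dot w_1=\gamma a,\qquad\dot w_k=-\frac{w_k}2,\qquad
\gamma=\frac{w_1^\top a}{2(\|a\|^2+\|w_1\|^2)} .$$
Since $|\gamma|\le1/4$, the solution exists for all time. The vectors $a$ and $w_1$ stay in their initial plane, and $w_1^\top a$ stays equal to $R$. So the path interpolates.

On that plane, $D$ equals $w_1w_1^\top-aa^\top$, whose derivative is $aa^\top\succeq0$. Thus $\lambda_0$ does not increase. The trace of this block is $\nu=\|w_1\|^2-\|a\|^2$, and $\dot\nu=\|a\|^2$. By Cauchy–Schwarz, $\|w_1\|^2\|a\|^2\ge R^2$. Therefore
$$\|w_1\|^2\ge u(\nu),\qquad\|a\|^2\ge u(\nu)-\nu=R^2/u(\nu).$$
It follows that $\frac d{d\tau}\Phi(\nu)=u(\nu)\|a\|^2/R^2\ge1$. $\square$

Since $\nu\ge-\lambda_0$ initially, pumping achieves $\nu\ge\Lambda>0$ at cost at most
$$\Phi(\Lambda)+\lambda_0/R. \tag{11}$$
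If we stop as soon as $\nu\ge\Lambda$, then $\mu_1$ never exceeds the larger of its initial value and $\Lambda+\lambda_0$.

### C.4 Step 4: Proof of Theorem 4.3

First follow (10) to an interpolating state. Then perform three stages, realigning at zero cost when needed. Call the eigenvalue that is initially smallest the *sacrificed* one.

1. Drain the sacrificed eigenvalue until $\lambda_0\le R^2/(2H)$. This costs $\log_+(2H\lambda_0(0)/R^2)$.
2. Pump each other eigenvalue from the sacrificed one until its $\nu$ is at least $H+R$. By (11), this costs at most $(d-1)(\Phi(H+R)+1/2)$.
3. Pump the sacrificed eigenvalue until its $\nu$ is at least $S_-$. Use the others as sources in turn, each for time at most $\log((H+R)/S)$.

The sources in stage 3 suffice. Since $H\ge S>R$, we have $R/(2H)\le\log(1+R/H)$, so (11) is at most
$$\Phi(S_-)+\frac R{2H}\le(d-1)\log\frac{H+R}S .$$
At the end, the columns of $W$ are orthogonal and each has squared norm at least $S$. Hence $s_d\ge S$.

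Throughout, $\lambda_1\le\max\{s_1(0),H+3R/2\}$. By Lemma A.1(a), $s_1\le\lambda_1+R$ at interpolating states, and $s_1\le s_1(0)+2R$ along (10). The peak is thus at most $\max\{s_1(0),H\}+5R/2$. The three costs sum to at most
$$(1+o(1))\frac{(d-1)H^2}{2R^2}+\log_+\frac{\lambda_0(0)}R .$$

Carry out this construction with a slightly larger $S$, so that all required inequalities are strict, and apply Lemma C.1. $\square$

## Appendix D. Proof of Theorem 4.4

By the law of large numbers, with probability $1-o(1)$ we have $s_i(0)=(1+o(1))m/d$ for all $i$ and $\|a(0)\|=1+o(1)$. We work on this event.

**Part 1.** Every $W\in\mathcal L$ has $s_d\ge S:=(\sqrt{s_d(0)}-2)^2=(1+o(1))m/d$. Since $R=o(m)$, we have $E\to\infty$ and $H=Se^{(1+o(1))E}$.

At time $t_1$, we have $\lambda_d\le(1-\alpha)m/d$, $\lambda_1\le m$ and $\sum_is_i^2\le m^2$. Hence, for large $m$,
$$\frac{F(t_1)}{d-1}\le\big((1-\alpha)^2+o(1)\big)E+\log m<\log H .$$
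Theorem 4.1, applied from time $t_1$, gives the claims.

**Part 2.** By Lemma A.2, $\lambda_0(t_1)=O(1)$. Apply the plan from Section C.4 with $S=s_1(0)+R$. Its peak and budget are as claimed. At its end $\|\theta\|\le2R$, so $\lambda_d\ge S-4R^2/S\ge s_1(0)$. It remains to match the weights themselves.

*The target.* Let $\psi_0$ be the negative eigenvector at this moment, signed as in Lemma A.2. Put
$$\omega=\psi_0^\top a(0),\qquad w=W(0)^\top\psi_0,\qquad W^*=W(0)-\psi_0w^\top .$$
Lemma A.2 gives $\|W^*-W(0)\|_F=\|w\|<\omega\le1+o(1)$. The matrix $W^*$ is the projection of $W(0)$ on the positive eigenspace of $D$. Its squared singular values are $(1+o(1))m/d$ and are at most $s_1(0)$. In particular, its columns span that eigenspace.

*Matching the imbalance.* Follow (10), and drain every positive eigenvalue to $s_1(0)$. The left singular vectors of $W^*$ now form an eigenbasis of the positive eigenspace. Drain along each of them to the corresponding squared singular value of $W^*$. These moves cost $O(E)$ and increase no $\lambda_i$. The resulting state $Z'$ has the same imbalance as
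$$Z^*=[\sqrt{\lambda_0}\,\psi_0,W^*],$$
where $\lambda_0$ is the current value. So $Z'=Z^*L$ with $LJL^\top=J$.

*Matching the orientation.* During these moves $\psi_0^\top D\psi_0<0$, so $\psi_0^\top a$ never vanishes. Hence $L_{00}>0$. Next write $a(0)=\omega\psi_0+W^*v$, where $\|v\|=O(m^{-1/2})$. Then
$$Z(0)=[\psi_0,W^*]\begin{pmatrix}\omega&w^\top\\ v&I\end{pmatrix},$$
and the last factor has determinant $\omega-w^\top v>0$. Also, $Z'$ is $Z(0)$ times a matrix of positive determinant. Therefore $\det L>0$, and $L\in\mathcal G$.

*The last move.* By Lemma C.2, we can pass from $Z'$ to $\pi(Z^*)$ at zero cost. The predictor of $Z^*$ is zero, so along the curve (10) defining $\pi(Z^*)$ we have $\|\theta\|\le R$. Lemma A.1(a) then gives
$$\|\dot W\|_F\le R\sqrt{\lambda_0+R}\,/\lambda_d=O(1/m).$$
The first layer of $\pi(Z^*)$ is therefore within $1+o(1)$ of $W(0)$, and lies in the interior of $\mathcal L$. Approximate these further moves by a plan, append it to the first plan, and apply Lemma C.1(b). $\square$

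## Appendix E. Proofs of the Extensions

**Proof of Theorem 5.1.** Appendix B uses the update rule only through one fact: the new imbalance is $D_\tau$ for some unit $x$ and some $\tau\in[0,1)$.

Consider a SAM step with nonzero input $x_t$ and nonzero residual $r$; otherwise there is no update. Put
$$x=x_t/\|x_t\|,\qquad n^2=\|a\|^2+\|Wx\|^2,\qquad h=\rho\operatorname{sign}(r)/n .$$
The ascent step leads to $Z(I+hM(x))$, where the residual is
$$\tilde r=r+\|x_t\|\,(hn^2+h^2\theta^\top x).$$
With $\gamma=\eta\tilde r\|x_t\|$, the new iterate is $Z(I-\gamma M(x)-\gamma hP_x)$. Its imbalance is $D_\tau$, with
$$1-\tau=(1-\gamma h)^2-\gamma^2 .$$

Suppose $|h|\le2$. Since $|\theta^\top x|\le n^2/2$, we have $\gamma h\ge0$. Together with $|\gamma|<1/3$, this gives $\tau\in[0,1)$. If every step is of this kind, Appendix B gives the bound $H-10R$.

Otherwise, consider the last step with $|h|>2$, that is, with $n<\rho/2$. The new first layer $W'$ satisfies
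$$\|W'x\|\le n+|\gamma|(n+\rho)\le\rho,$$
so $\lambda_d\le\rho^2$ just after this step. If $F<(d-1)\log H$ at that time, Appendix B applies to the remaining steps. If not, then $s_1^{d-1}\ge\prod_{i<d}\lambda_i\ge H^{d-1}e^{-\Phi(\rho^2)}$. $\square$

**Proof of Theorem 5.2.** Take a singular value decomposition $G=\sum_k\gamma_kx_kv_k^\top$. The step changes $D$ by
$$\sum_k\gamma_k^2\big(Av_kv_k^\top A^\top-Wx_kx_k^\top W^\top\big).$$
Interpolate one term at a time, multiplying $Av_k$ and $Wx_k$ by $\sqrt{1-\tau}$ for $0\le\tau\le\gamma_k^2$. This increases neither $\|\Theta\|_F$ nor any $s_i$. On the $k$-th segment, put $a=Av_k$. Then (6) holds with $BB^\top\succeq I+zz^\top$, which suffices in Section B.2.

The eigenvalue bounds of Lemma A.1(a) and (b) have the same proofs, using $\det(I-XX^\top)\ge1-\|X\|_F^2$ for $\|X\|_F\le1$.

For (c), split $A=A_++A_-$ along the positive and negative eigenspaces of $D$. The cross term is
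$$\langle W^\top A_+,W^\top A_-\rangle=\operatorname{tr}(A_+^\top A_+A_-^\top A_-)\ge0 .$$
With $a_+=A_+v_k$, it follows that
$$R^2\ge\|W^\top a_+\|^2=a_+^\top Da_++\|A^\top a_+\|^2\ge a_+^\top Da_++\|a_+\|^4 .$$
Thus Lemma 4.2, the bound (9) and the bound on the peak all hold.

For the budget, we need $\frac d{d\tau}\sum_i\lambda_i^2\le2R^2$ on each segment. Define $\bar A=A$ with $Av_k$ restored to its value $\bar a=a/\sqrt{1-\tau}$ at the start of the segment. By (6), the derivative is at most $2\bar a^\top D_+\bar a$, where $D_+$ is the positive part of the current imbalance $D$. We bound the increment over the segment directly.

Let $\bar W$ and $\bar D$ be the first layer and imbalance at the start of the segment, and let $f(X)=\operatorname{tr}X_+^2$. The function $f$ is monotone in the positive semidefinite order, so $f(D)\le f(\bar D+\tau\bar a\bar a^\top)$. The matrix $X_\tau=\bar D+\tau\bar a\bar a^\top$ is the imbalance of $[A,\bar W]$, and
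$$\frac d{d\tau}f(X_\tau)=2\bar a^\top(X_\tau)_+\bar a\le2\operatorname{tr}\big(N(X_\tau)_+\big),\qquad N=\bar A\bar A^\top .$$

It remains to show that $\operatorname{tr}(N(X_\tau)_+)\le R^2$. Put $P=\bar W\bar W^\top$ and $N_\tau=N-\tau\bar a\bar a^\top$, so that $X_\tau=P-N_\tau$ and $0\preceq N_\tau\preceq N$. Write $X_+=(X_\tau)_+$ and $X_-=X_+-X_\tau\succeq0$. Since $X_+=P-N_\tau+X_-$,
$$\operatorname{tr}(NX_+)=\operatorname{tr}(NP)-\operatorname{tr}(NN_\tau)+\operatorname{tr}(NX_-).$$
From $-X_\tau\preceq N_\tau$, the ordered eigenvalues of $X_-$ are at most those of $N_\tau$. In particular $\|X_-\|_F\le\|N_\tau\|_F$, which gives
$$\operatorname{tr}(N_\tau X_+)\le\operatorname{tr}(N_\tau P)\le R^2 .$$
As $N_\tau\succeq(1-\tau)N$, this controls $\operatorname{tr}(NX_+)$ only by $R^2/(1-\tau)$. Integrating, the increment over the segment is at most $-2R^2\log(1-\gamma_k^2)$.

This argument therefore proves the budget bound with
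$$\widetilde Q=-\sum_t\log\det(I-G_t^\top G_t)$$
in place of $Q$, and the budget and step counts in Theorem 5.2 are claimed only in this weaker form. If $\|G_t\|_{\rm op}\le\gamma<1$ for all $t$, then $dT\ge Q\ge(1-\gamma^2)\widetilde Q$, so they lose only a factor $1-\gamma^2$. The bound on the peak holds exactly as stated. $\square$
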